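\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\bP}{\mathbf P}
\newcommand{\bH}{\mathbf H}
\newcommand{\bG}{\mathbf G}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bI}{\mathbf I}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\op}{\mathrm{op}}

\title{Gap-tuned hard feature exclusion for\\ high-dimensional heavy-tailed clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustering with hard feature exclusion needs a threshold. Practice chooses it by a permutation Gap criterion, while existing theory takes it as given. We determine what this criterion selects in elliptical mixtures with $p\gg n$, weak correlated features and arbitrarily heavy tails. Permuting the raw columns can make a robust procedure fail. Permuting the columns of the spatial-sign matrix instead gives a universal reference curve, which we compute to second order with its sharp constant. The resulting threshold clusters consistently and retains almost all informative features once their between-cluster variances are of larger order than $\log p/n$. Exact recovery has a different boundary, of order $\sqrt{\log p/n}$. Above it, well-separated clusters and their features are recovered exactly. Below it, the Gap minimizes an explicit risk and discards identifiable features whose share of the signal is under a sharp critical value. A tolerance rule removes this loss. All results concern global maximizers of the clustering criterion.
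\end{abstract}

\section{Introduction}

When most variables carry no cluster information, a clustering method has to decide which variables to use. \citet{WT} proposed to tune this decision by comparing the fitted between-cluster separation with its value after each column of the data has been permuted. Their rule adapts the Gap statistic of \citet{TWH}, and it has since been adopted by methods that keep or discard each feature outright \citep{AP,ZZF}.

The theory of these methods treats the tuning parameter as given. \citet{Chang} prove screening consistency for $\ell_0$-constrained $K$-means. \citet{RZ} prove selection consistency for hard-thresholded $K$-means in fixed dimension, and \citet{KL} prove strong consistency for sparse $K$-means. The statistical limits for many weak Gaussian features are studied by \citet{JKW}. Column permutations have been analyzed for choosing the number of principal components \citep{Dob}, but we know of no corresponding theory for Gap-tuned hard exclusion.

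Heavy tails add a second difficulty. \citet{ZZF} combine spatial medians, hard exclusion and the permutation Gap in their Sparse--SM procedure; \citet{FZ} give a model-based alternative. The consistency theorem for Sparse--SM uses a deterministic threshold and explicitly leaves the Gap selector unanalyzed. It also requires the separation in each informative coordinate to exceed the largest noise norm, which is of order at least $\sqrt p$ for features of unit scale. It is therefore open whether the threshold can be learned in this way, and whether a column permutation is a suitable reference for a method whose robustness acts on rows.

In this paper we answer both questions for a spatial-sign version of the hard-exclusion criterion. Let $\rho$ denote the between-cluster variance of the weakest informative feature. The contributions are the following.
\begin{itemize}
\item We compute the reference curve obtained by permuting spatial signs. It does not depend on the radial law or the correlations, and its second-order term has an explicit constant (Theorem~\ref{thm:ref}).
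\item We prove consistency of the Gap-tuned fit for $\rho\gg\log p/n$, with no condition on the upper tail (Theorem~\ref{thm:cons}). We prove exact recovery for $\rho\gg\sqrt{\log p/n}$, and for $\rho\gg\log p/n$ with a tolerance rule (Theorem~\ref{thm:exact}).
\item For $\rho\ll\sqrt{\log p/n}$ we identify the risk that the Gap minimizes. This gives a sharp transition for the retention of weak features (Theorem~\ref{thm:law} and Corollary~\ref{cor:two}).
\item We show that permuting the raw data can fail in settings where permuting the signs gives exact recovery (Theorem~\ref{thm:raw}).
\end{itemize}

The main technical step is the asymptotic value of $K$-means on the best $s$ of $p$ structureless columns. The closest result we know is for sparse eigenvalues of Wishart matrices \citep{CJL}. Our lower bound uses the soft-maximum replacement method of \citet{Chat}.

Section~\ref{sec:method} defines the procedure, Section~\ref{sec:theory} states the results, and Section~\ref{sec:concl} concludes. Appendix~\ref{app} contains the proofs.

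\paragraph*{Notation.}
Write $[q]=\{1,\dots,q\}$. A matrix $\mathbf Z$ has rows $\bm Z_i$, columns $\bm Z_{\cdot j}$ and submatrices $\mathbf Z_{IJ}$ and $\mathbf Z_{\cdot J}$. The norm $\|\cdot\|$ is Euclidean, and a subscript $J$ on a norm or inner product restricts it to the coordinates in $J$. The centering matrix is $\bH=\bI-\bm 1\bm 1^\top/n$. Constants $c,C>0$ may change from line to line and depend only on the fixed quantities in the assumptions. We write $x_n\ll y_n$ for $x_n/y_n\to0$. Bounds on random quantities, including $O$ and $o$ terms, hold with probability tending to one (w.h.p.) over the data and the permutations.

\section{Methodology}\label{sec:method}

\subsection{Hard feature exclusion with spatial-sign weights}

Let $\widehat{\bm m}$ be the spatial median of $\bm X_1,\dots,\bm X_n\in\R^p$, that is, the minimizer of $\sum_i\|\bm X_i-\bm m\|$. Put
\[
a_i=\sqrt p/\|\bm X_i-\widehat{\bm m}\|,\qquad \bm Y_i=a_i(\bm X_i-\widehat{\bm m}).
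\]
The rows of $\bY$ are the rescaled spatial signs. Fix $K\ge2$ and put $r=K-1$. For a partition $\cC=\{C_1,\dots,C_K\}$ of $[n]$ into nonempty cells, define the feature scores
\[
b_j(\cC)=\sum_{k=1}^K W_k(m_{kj}-\bar m_j)^2,\qquad
W_k=\sum_{i\in C_k}a_i^2,\qquad \bm m_k=\frac1{W_k}\sum_{i\in C_k}a_i^2\bm X_i,
\]
where $\bar{\bm m}=\sum_kW_k\bm m_k/\sum_kW_k$. The weights $a_i^2$ are those of the inverse norm sign statistic of \citet{FLM}. A \emph{fit} at threshold $\tau$ is any maximizer $(\cC_\tau,S_\tau)$ in
\begin{equation}\label{eq:fit}
\Phi(\tau)=\max_{\cC,\ |S|\ge r}\ \sum_{j\in S}\{b_j(\cC)-\tau\},
\qquad\text{and we set}\qquad O(\tau)=\sum_{j\in S_\tau}b_j(\cC_\tau).
\end{equation}
The constraint $|S|\ge r$ leaves room for $K$ affinely independent centers. Excluded features have score at most $\tau$. If $|S_\tau|>r$, retained features have score at least $\tau$. Comparing the objective at two thresholds shows that $|S_\tau|$ and $O(\tau)$ are nonincreasing in $\tau$.

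\subsection{Selection of the threshold}

The \emph{sign reference} permutes the columns of $\bY$ independently and uniformly, and solves \eqref{eq:fit} for the permuted matrix $\bY^*$ with unit weights. Repeating this a fixed number $B$ of times gives $O^{(1)},\dots,O^{(B)}$ and
\[
\Gap(\tau)=\log O(\tau)-\frac1B\sum_{b=1}^B\log O^{(b)}(\tau).
\]
The candidate thresholds form a geometric grid $1,g_n,g_n^2,\dots$ with $g_n>1$ and $g_n\to1$. Let $\widehat\tau$ be any grid maximizer of the Gap, with fit $(\widehat\cC,\widehat S)$. For $\delta>0$, the \emph{tolerance rule} chooses the smallest grid point $\widetilde\tau$ with $\Gap(\widetilde\tau)\ge\Gap(\widehat\tau)-\delta$.

The \emph{raw reference} is the scheme of \citet{WT} and \citet{ZZF}. It permutes the columns of the data and reruns the whole procedure, including the spatial median and the weights. We use it only in Theorem~\ref{thm:raw}.

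\begin{remark}[Relation to earlier procedures]
Alternating maximization of \eqref{eq:fit} has the three steps of Sparse--SM: update the centers, threshold their dispersion, and reassign on the retained coordinates. Sparse--SM uses clusterwise spatial medians and absolute deviations, and does not optimize a single objective. With $a_i=1$ and $\widehat{\bm m}$ the sample mean, \eqref{eq:fit} is the criterion of \citet{RZ}, apart from the bound on $|S|$. For Gaussian noise, Theorems~\ref{thm:ref}--\ref{thm:law} hold for that version too, since Lemma~\ref{lem:sign} is then immediate and the remaining proofs are unchanged.
\end{remark}

\section{Theoretical Properties}\label{sec:theory}

\subsection{Assumptions and basic concentration}

\begin{assumption}[Elliptical scale mixture]\label{as:1}
The observations are i.i.d.\ with $\bm X_i=\bm\mu_{z_i}+\sigma_i\bm\xi_i$, where $z_i$, $\sigma_i$ and $\bm\xi_i$ are independent. The probabilities $\pi_k=\Pr(z_i=k)>0$ are fixed. Further, $\bm\xi_i\sim N(\bm 0,\mathbf\Sigma)$ with $\Sigma_{jj}=1$ and $\|\mathbf\Sigma\|_\op\le\Lambda$. The scale $\sigma_i>0$ has a fixed law with $\E\exp(c\sigma_i^{-2})<\infty$ for some $c>0$.
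\end{assumption}

The upper tail of $\sigma_i$ is unrestricted. Gaussian, contaminated Gaussian and all multivariate $t$ laws are included, as is AR(1) correlation. The procedure is invariant under translation and common rescaling, so we normalize $\sum_k\pi_k\bm\mu_k=\bm 0$ and $\E\sigma_i^{-2}=1$. Let $\cC_0$ be the true partition, and put
\[
\rho_j=\sum_k\pi_k\mu_{kj}^2,\quad S_0=\{j:\rho_j>0\},\quad s_0=|S_0|,\quad
\rho=\min_{j\in S_0}\rho_j,\quad\bar\rho=\max_j\rho_j,\quad A=\sum_j\rho_j .
\]

\begin{assumption}[Many weak features]\label{as:2}
The dimensions satisfy $n^{1+c}\le p\le n^C$, $s_0\le p/2$ and $A\le p\,n^{-1/2-c}$. The centers satisfy $\bar\rho\le C\rho$ and $\min_{k\ne l}\|\bm\mu_k-\bm\mu_l\|^2\ge cA$. Finally,
\[
\frac{\log n}{n}\ll\rho\le\frac{C}{\log n},\qquad A\gg\log n .
\]
\end{assumption}

Assumptions~\ref{as:1} and~\ref{as:2} are in force throughout. They give $\log p\asymp\log n$ and $A\asymp s_0\rho$. The finer results also need every observation to be classifiable.

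\begin{assumption}[Separation for exact recovery]\label{as:3}
$\max_i\sigma_i^2\,\log n/A\to0$ in probability.
\end{assumption}

The first lemma shows that the weights recover the unobserved scales.

\begin{lemma}[Spatial-sign approximation]\label{lem:sign}
Let $\gamma_i=a_i\sigma_i$. W.h.p., $\sum_i\bm Y_i=\bm 0$, $\max_i|\gamma_i-1|\le n^{-1/2-c}$ and $\|\widehat{\bm m}\|_\infty\le C\sqrt{\log n/n}$.
\end{lemma}

\subsection{The reference curve}

For a codebook $\bm t=(\bm t_1,\dots,\bm t_K)$, let
\[
f_{\bm t}(\bm x)=\max_k\{2\bm t_k^\top\bm x-\|\bm t_k\|^2\}=\|\bm x\|^2-\min_k\|\bm x-\bm t_k\|^2 .
\]
With $\bm g\sim N(\bm 0,\bI_r)$, define
\[
\Gamma_K=\max_{\bm t}\E f_{\bm t}(\bm g),\qquad
V_K=\max\{\Var f_{\bm t}(\bm g):\E f_{\bm t}(\bm g)=\Gamma_K\},\qquad \kappa_K=V_K/\Gamma_K .
\]
Optimal codebooks form a nonempty compact set and consist of the centroids of their cells \citep[Section 4]{GL}. They therefore span at most $r$ dimensions, and the constants are the same in every dimension at least $r$. For two clusters the optimal codebook is $\pm\sqrt{2/\pi}$, so $\Gamma_2=2/\pi$ and $\kappa_2=4-8/\pi$.

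\begin{theorem}[Universal reference curve]\label{thm:ref}
Let $O^*$ be one replicate of the sign reference. The following hold w.h.p.
\begin{enumerate}
\item[(i)] For each $L>0$ there is $c_L>0$ with $O^*(\tau)\ge(1+c_L)n\Gamma_K$ for all $\tau\le L\log n$.
\item[(ii)] If $\tau_n\gg\log n$, then $O^*(\tau)=(1+o(1))n\Gamma_K$ uniformly in $\tau\ge\tau_n$.
\item[(iii)] If $\log n\ll\tau_n\ll\min\{\sqrt{n\log n},\,\rho^{-1}\log n\}$, then uniformly in $\tau\asymp\tau_n$,
\[
O^*(\tau)=n\Gamma_K\Big\{1+(\kappa_K+o(1))\frac{\log(p\tau^2/n)}{\tau}\Big\}.
\]
\item[(iv)] If $\rho\gg\sqrt{\log n/n}$, then $O^*$ is constant on $[n\rho/4,\infty)$.
\end{enumerate}
\end{theorem}

Part (i) keeps the selected threshold above the noise scores. Part (iii) shows that the reference keeps falling well beyond that level, so the Gap continues to reward larger thresholds.

\subsection{Clustering and feature-selection consistency}

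Let $\mathrm{err}(\cC)$ be the proportion of mislabeled observations, minimized over relabelings. Let $N_0=\#\{i:\sigma_i^2\log n>c_0A\}$, where $c_0$ is a small constant fixed in Lemma~\ref{lem:stab}. Assumption~\ref{as:3} gives $N_0=0$ w.h.p.

\begin{theorem}[Consistency of the Gap-tuned fit]\label{thm:cons}
W.h.p.,
\[
\mathrm{err}(\widehat\cC)=o(1),\qquad |S_0\setminus\widehat S|=o(s_0),\qquad
|\widehat S\setminus S_0|=o(s_0+N_0^2/n).
\]
\end{theorem}

In particular, $|\widehat S\triangle S_0|=o(s_0)$ under Assumption~\ref{as:3}, and for every radial law when $s_0\ge n$.

\begin{theorem}[Exact recovery]\label{thm:exact}
Suppose Assumption~\ref{as:3} holds.
\begin{enumerate}
\item[(i)] If $\rho\gg\sqrt{\log p/n}$, then $(\widehat\cC,\widehat S)=(\cC_0,S_0)$ w.h.p.
\item[(ii)] There is a constant $\delta_0>0$ such that, for each fixed $\delta\in(0,\delta_0)$, the fit at $\widetilde\tau$ equals $(\cC_0,S_0)$ w.h.p. No further condition on $\rho$ is needed.
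\end{enumerate}
\end{theorem}

For Gaussian noise, part (ii) holds at the optimal orders. Even with known labels, exact selection needs $n\rho\gtrsim\log p$. Even with known centers, exact labeling needs $A\gtrsim\log n$.

\subsection{The selection law for weak features}

Let $\cL(S)=A^{-1}\sum_{j\notin S}\rho_j$ be the share of the signal that $S$ omits. Put
\[
\lambda_n=\log(pn\rho^2),\qquad \varepsilon_n=\frac{\lambda_n}{n\rho},\qquad
\mathcal R_n=\inf_{x>0}\Big[\cL(\{j:\rho_j\ge x\})+\frac{\kappa_K\lambda_n}{nx}\Big].
\]
Then $\lambda_n\asymp\log n$ and $\mathcal R_n\asymp\varepsilon_n\to0$.

\begin{theorem}[The risk minimized by the Gap]\label{thm:law}
Suppose Assumption~\ref{as:3} holds and $\rho\ll\sqrt{\log p/n}$. Then w.h.p.
\begin{equation}\label{eq:law}
\cL(\widehat S)+\frac{\kappa_K\lambda_n}{\widehat\tau}=(1+o(1))\,\mathcal R_n .
\end{equation}
Moreover, for each fixed $\zeta>0$, all but $o(s_0\varepsilon_n)$ features satisfy, at $\tau=\widehat\tau$,
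\begin{equation}\label{eq:sand}
n\rho_j\ge(1+\zeta)\tau\ \Rightarrow\ j\in S_\tau,\qquad
n\rho_j\le(1-\zeta)\tau\ \Rightarrow\ j\notin S_\tau .
\end{equation}
\end{theorem}

\begin{corollary}[Sharp transition]\label{cor:two}
In Theorem~\ref{thm:law}, let the informative features have two strengths $\rho<\bar\rho$ with a fixed ratio. Suppose the weaker group carries the share
\[
(u+o(1))\,\frac{\kappa_K\lambda_n}{n}\Big(\frac1\rho-\frac1{\bar\rho}\Big)
\]
of $A$, where $u>0$ is fixed. The fraction of this group that is retained tends in probability to $1$ if $u>1$, and to $0$ if $u<1$.
\end{corollary}

The weaker group has size of order $s_0\varepsilon_n\to\infty$, so the order $\sqrt{\log p/n}$ in Theorem~\ref{thm:exact}(i) cannot be lowered. Theorem~\ref{thm:exact}(ii) shows that every discarded feature was identifiable.

\subsection{Failure of the raw reference}

Let $e_i=\sigma_i^2/\sum_l\sigma_l^2$ and $\chi_n=\sum_ie_i1\{e_i\ge8\bar\rho\}$. Thus $\chi_n$ is the share of the noise energy carried by extreme rows.

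\begin{theorem}[Raw permutations under heavy tails]\label{thm:raw}
Suppose $p\chi_n/(nA\log n)\to\infty$ in probability, and compute the Gap with the raw reference. Then w.h.p.\ $|\widehat S\triangle S_0|\ge(1-o(1))s_0$.
\end{theorem}

The selected set is then asymptotically no better than the empty set. A column permutation spreads the entries of each outlying row over all rows, where row weights cannot suppress them.

\subsection{Explicit conditions}

Consider $t_\nu$ noise with $\rho=n^{-\alpha}$, $s_0=n^\beta$ and $p=n^\vartheta$. The rate conditions of Assumption~\ref{as:2} hold if
\[
0<\alpha<\min(1,\beta),\qquad \vartheta>\max(1,\beta,\beta-\alpha+1/2).
\]
Assumption~\ref{as:3} holds if $\beta-\alpha>2/\nu$. The Gap maximizer is then exact for $\alpha<1/2$, and the tolerance rule is exact for all $\alpha<1$.

If $\nu>2$ and $1-\alpha<2/\nu$, the number of rows with $e_i\ge8\bar\rho$ is of order $n(n\rho)^{-\nu/2}$. Hence $\chi_n\ge c(n\rho)^{1-\nu/2}$, and the raw reference fails when $\vartheta>\beta+\nu(1-\alpha)/2$. For example, with $\nu=3$ and $(\alpha,\beta,\vartheta)=(0.4,1.1,2.1)$, the sign reference recovers every label and feature, while the raw reference fails.

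\section{Conclusion}\label{sec:concl}

The permutation Gap is a consistent tuning rule for hard feature exclusion under heavy tails, provided that spatial signs are permuted. For weak features it acts as the penalty $\kappa_K\log(p\tau^2/n)/\tau$, and this penalty determines which informative features are lost. The analysis is limited to global maximizers of \eqref{eq:fit}, known $K$, equal feature scales and individually weak signals of comparable size. It gives no guarantee for a Lloyd-type local search, including the original Sparse--SM iteration.

\appendix
\section{Proofs of the Main Results}\label{app}

We write $\Gamma,V,\kappa$ for $\Gamma_K,V_K,\kappa_K$, and $\mathbf\Xi$ for the matrix with rows $\bm\xi_i$. Gaussian concentration, Bernstein's inequality and Dudley's inequality are used as in \citet{Ver}. We also need four facts, in which $\mathcal W$ is the quadratic Wasserstein distance.

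\begin{enumerate}
\item[(T1)] For measurable $F_j\ge0$, $\E\prod_jF_j(\bm\Xi_{\cdot j})\le\prod_j\{\E F_j(\bm\Xi_{\cdot j})^\Lambda\}^{1/\Lambda}$ \citep[Theorem 1]{CDP}.
\item[(T2)] The empirical law $\nu_n$ of $n$ independent standard normals has $\E\mathcal W^2(\nu_n,N(0,1))\le C\log\log n/n$ \citep{BL}. Since $\sqrt n\,\mathcal W$ is $1$-Lipschitz in the sample, it is at most $C\sqrt{\log n}$ with probability $1-o(1/p)$.
\item[(T3)] $\mathcal W^2(\nu,N(0,1))\le2\,\mathrm{KL}(\nu\|N(0,1))\le2\chi^2(\nu\|N(0,1))$ \citep{Tal}.
\item[(T4)] If $\bm x^*$ is a uniform permutation of $\bm x\in\R^n$, then
\[
\E\exp(\bm u^\top\bH\bm x^*)\le\exp\big(\min\{\|\bm u\|^2\|\bm x\|_\infty^2,\ \|\bm u\|_\infty^2\|\bm x\|^2\}\big).
\]
\end{enumerate}
For the first bound in (T4), split $\bm u$ by sign and apply Cauchy--Schwarz, negative association of permutations \citep{JP} and Hoeffding's lemma. The second follows by exchanging the roles of $\bm u$ and $\bm x$.

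\subsection{Proof of Lemma~\ref{lem:sign}}

\begin{proof}
We have $\|\bm\mu_k\|^2\le CA$. W.h.p.\ $\sum_i\sigma_i^{-1}\asymp n$, $\|\mathbf\Xi\|_\op\le C\sqrt p$ and, for all $i\ne l$ and all $k$,
\[
\sigma_i^{-2}\le C\log n,\qquad
\big|\|\bm\xi_i\|^2-p\big|+|\bm\xi_i^\top\bm\xi_l|+|\bm\xi_i^\top\bm\mu_k|\le C\sqrt{p\log n}.
\]
If $\|\bm m\|\le\sqrt p\,n^{-1/8}$, then $\|\bm X_i-\bm m\|=(1+o(1))\sigma_i\sqrt p$ for all $i$. On the boundary of this ball, the derivative of $\sum_i\|\bm X_i-\bm m\|$ in the direction $\bm u=\bm m/\|\bm m\|$ is
\[
\sum_i\frac{\|\bm m\|-\bm u^\top\bm X_i}{\|\bm X_i-\bm m\|}
\ge cn^{7/8}-\frac2{\sqrt p}\sum_i|\bm u^\top\bm\xi_i|\ge cn^{7/8}-C\sqrt n>0.
\]
By convexity $\widehat{\bm m}$ lies in the ball. It is therefore not a data point, $\gamma_i=1+o(1)$, and the first-order condition gives $\sum_i\bm Y_i=\bm 0$.

This condition writes $\widehat{\bm m}$ as a convex combination of the $\bm\mu_k$ plus a combination of the $\bm\xi_l$ with coefficients in $[0,C/n]$. Hence
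\[
\|\bm\mu_{z_i}-\widehat{\bm m}\|^2\le C(A+p/n),\qquad
|\bm\xi_i^\top(\bm\mu_{z_i}-\widehat{\bm m})|\le C(p/n+\sqrt{p\log n}).
\]
It follows that
\[
\gamma_i^{-2}=p^{-1}\|\bm\xi_i+(\bm\mu_{z_i}-\widehat{\bm m})/\sigma_i\|^2
=1+O\{(A/p+n^{-1}+p^{-1/2})\log n\},
\]
which is the second claim. Finally, $Y^\circ_{ij}=\xi_{ij}+\mu_{z_ij}/\sigma_i$ is centered, sub-Gaussian and i.i.d.\ in $i$. Thus $|\widehat m_j|\sum_ia_i=|\sum_i\gamma_iY^\circ_{ij}|\le C\sqrt{n\log n}$ for all $j$.
\end{proof}

\subsection{Auxiliary bounds}

The matrix $\mathbf D=\bY-\mathbf\Xi$ has entries $(\gamma_i-1)\xi_{ij}+a_i(\mu_{z_ij}-\widehat m_j)$. Lemma~\ref{lem:sign} gives
\begin{equation}\label{eq:D}
\max_{i,j}|D_{ij}|\le C,\qquad \max_{i,\ j\notin S_0}|D_{ij}|\le\frac{C\log n}{\sqrt n},\qquad
\max_j\|\bm Y_{\cdot j}-\bm Y^\circ_{\cdot j}\|\le C\sqrt{\log n}.
\end{equation}
Let $\bG$ be an $n\times p$ matrix, independent of the data, with independent entries $G_{ij}\sim N(0,1+\rho_j)$.

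\begin{lemma}[Submatrix norms]\label{lem:sub}
W.h.p., for $\mathbf Z\in\{\mathbf\Xi,\bY^*,\bG,\bH\bG\}$ and all nonempty $I$ and $J$,
\[
\|\mathbf Z_{IJ}\|_\op^2\le C\{|I|\log(en/|I|)+|J|\log n\}.
\]
\end{lemma}

\begin{proof}
The columns of $\bY$ sum to zero, so $\bY^*=\bH\mathbf\Xi^*+\bH\mathbf D^*$, where stars denote the same column permutations. Take unit vectors $\bm u$ and $\bm v$. Given the permutations, $\bm u^\top\bH\mathbf\Xi^*\bm v$ is centered Gaussian with variance at most $\Lambda$. Given the data, $\bm u^\top\bH\mathbf D^*\bm v$ is sub-Gaussian by (T4) and \eqref{eq:D}. The other three matrices are Gaussian with bounded covariance. A union bound over supports and $1/4$-nets involves $\binom n{|I|}\binom p{|J|}9^{|I|+|J|}$ pairs $(\bm u,\bm v)$ and gives the claim.
\end{proof}

\begin{lemma}[Column marginals]\label{lem:marg}
Let $\omega=\sqrt{\log n}+\sqrt n\,\rho^{5/4}$. W.h.p.\ the empirical law of every column $\bm Y_{\cdot j}$ is within $\mathcal W$-distance $C\omega/\sqrt n$ of $N(0,1+\rho_j)$.
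\end{lemma}

\begin{proof}
Write $Y^\circ_{ij}=g+w$, where $g\sim N(0,1)$ and $w=\mu_{z_ij}/\sigma_i$ is independent of $g$. The variable $w$ has mean zero, variance $\rho_j$ and sub-Gaussian norm at most $C\sqrt\rho$. For $y=(g+w)/\sqrt{1+\rho_j}$, the generating function of the Hermite polynomials gives
\[
\E H_q(y)=(1+\rho_j)^{-q/2}\,\E(w+\mathrm i\sqrt{\rho_j}\,g)^q .
\]
This vanishes for $q=1,2$ and has modulus at most $(C\rho q)^{q/2}$. The $\chi^2$-divergence of $y$ from $N(0,1)$ is therefore at most $\sum_{q\ge3}(C\rho q)^q/q!\le C\rho^3$.

By (T3) we can couple the $Y^\circ_{ij}$, independently over $i$, with $N(0,1+\rho_j)$ variables so that the differences $\Delta_i$ have $\E\Delta_i^2\le C\rho^3$. These differences are sub-Gaussian. For small $c$, H\"older's inequality gives
\[
\E e^{c\Delta_i^2}\le1+c\,\E\Delta_i^2e^{c\Delta_i^2}\le1+C(\E\Delta_i^2)^{5/6}\le1+C\rho^{5/2}.
\]
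So $\sum_i\Delta_i^2\le C\omega^2$ with probability $1-o(1/p)$. Now apply (T2) and \eqref{eq:D}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ref}}

\begin{proof}
The \emph{value} of a partition on the columns $J$ of a matrix $\mathbf Z$ is its between-cluster sum of squares $\sum_k\|\bm u_k^\top\bH\mathbf Z_{\cdot J}\|^2$, where $\bm u_k=\bm 1_{C_k}/\sqrt{|C_k|}$. Let $M^*(s)$ and $M^G(s)$ be the largest values on $s$ columns of $\bY^*$ and $\bG$. A reference fit has a size $s_\tau\ge r$ that maximizes $M^*(s)-\tau s$, and $O^*(\tau)=M^*(s_\tau)$. If $s_\tau>r$, then $\tau s_\tau\le M^*(s_\tau)\le C(n+s_\tau\log n)$ by Lemma~\ref{lem:sub}. Hence
\begin{equation}\label{eq:stau}
s_\tau\le\max(r,Cn/\tau)\qquad\text{when }\tau\gg\log n .
\end{equation}
In Steps 1--5, $r\le s\le n/\log n$. Call a partition $\epsilon$-balanced if it has at most $K$ cells, all of size at least $\epsilon n$.

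\emph{Step 1: coupling.}
Generate $\bY^*$ by arranging each column of $\bY$ in the rank order of the same column of $\bG$. This gives the correct law. By Lemma~\ref{lem:marg} and (T2), the columns of $\bY^*-\bG$ have norm at most $C\omega$. Given the data and the sorted columns of $\bG$, they are independent uniform permutations of fixed vectors.

For a cell of size at least $\epsilon n$ and a unit vector $\bm v$, (T4) shows that $\bm u_k^\top\bH(\bY^*-\bG)\bm v$ has sub-Gaussian norm at most $C\omega/\sqrt{\epsilon n}$. There are $e^{O(n)}$ cells, supports of size $s$ and net points $\bm v$, so $\|\bm u_k^\top\bH(\bY^*-\bG)_{\cdot J}\|\le C_\epsilon\omega$ uniformly. The values of an $\epsilon$-balanced partition for $\bY^*$ and $\bG$ thus differ by at most
\begin{equation}\label{eq:couple}
C_\epsilon\omega\sqrt n=O(\sqrt{n\log n})+o(n\rho).
\end{equation}

\emph{Step 2: a first upper bound.}
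Let $J_0$ index the $r$ largest $\rho_j$, and put $\bar\Gamma=\max_{\bm t}\E f_{\bm t}(\bG_{iJ_0})$. Since $f_{\bm t}$ is convex, its Gaussian mean increases with the covariance. So $\Gamma\le\bar\Gamma\le(1+\bar\rho)\Gamma$. An optimal codebook for any $\bG_{iJ}$ spans at most $r$ dimensions, so eigenvalue interlacing gives $\E f_{\bm t}(\bG_{iJ})\le\bar\Gamma$ for all $J$ and $\bm t$.

The centroids $\bm t_k$ of an $\epsilon$-balanced partition of $\bG_{\cdot J}$ have norm at most $C/\sqrt\epsilon$, and its value is at most $\sum_if_{\bm t}(\bG_{iJ})$. For codebooks obeying this norm bound, $f_{\bm t}(\bG_{iJ})-f_{\bm t'}(\bG_{iJ})$ has sub-Gaussian norm at most $C_\epsilon\|\bm t-\bm t'\|$. Dudley's inequality in dimension $Ks$ and a union bound over $J$ show that all $\epsilon$-balanced values are at most
\begin{equation}\label{eq:U}
n\bar\Gamma+C_\epsilon\sqrt{ns\log n}.
\end{equation}
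For at most $K-1$ cells, the same bound holds with $(1+\bar\rho)\Gamma_{K-1}$ in place of $\bar\Gamma$, where $\Gamma_1=0$.

\emph{Step 3: optimal partitions are balanced.}
Splitting a cell along a new coordinate shows that $\Gamma_{K-1}<\Gamma_K$. In particular, all cells of an optimal codebook have positive probability. By the law of large numbers and Step 1, for small $\epsilon$ both matrices have an $\epsilon$-balanced partition of value $n\Gamma-o(n)$ on $r$ columns.

Suppose a partition has a cell of size below $\epsilon n$. Merge all such cells into the largest cell. By Lemma~\ref{lem:sub}, the small cells contributed at most $C\{\epsilon\log(e/\epsilon)n+s\log n\}$. The vector $\bm u_k$ of the largest cell moves by at most $C\sqrt\epsilon$. The merged partition is $\epsilon$-balanced and has at most $K-1$ cells. For either matrix, the original value is therefore at most
\[
n\Gamma_{K-1}+C\sqrt\epsilon\,n+C_\epsilon\sqrt{ns\log n}+o(n).
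\]
Fix $\epsilon$ small, and then $\epsilon_1$ small. For $r\le s\le\epsilon_1n/\log n$, both $M^*(s)$ and $M^G(s)$ are attained by $\epsilon$-balanced partitions. In this range $M^G(s)$ obeys \eqref{eq:U}, and $|M^*(s)-M^G(s)|$ is bounded by \eqref{eq:couple}.

\emph{Step 4: the sharp upper bound.}
Let $s=o(n/\log n)$ and fix $\eta>0$. For each $J$, take an $\eta$-net of the bounded codebooks of Step 2. Since $p/s\ge n^c$, the total number of net points is $\exp\{(1+o(1))s\log(p/s)\}$. By Dudley's inequality on each $\eta$-ball and a union bound, passing to the net changes $\sum_i(f_{\bm t}-\E f_{\bm t})$ by at most $C\eta\sqrt{ns\log n}$.

The cumulant function of $f_{\bm t}-\E f_{\bm t}$ at $x\in[0,1]$ is at most $x^2\Var f_{\bm t}/2+Cx^3$. Chernoff's bound therefore gives, for all net points,
\[
\sum_i\{f_{\bm t}(\bG_{iJ})-\E f_{\bm t}\}\le(1+\eta)\sqrt{2(\Var f_{\bm t}+\eta)\,ns\log(p/s)}.
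\]
Up to $O(\rho)$, the mean and variance of $f_{\bm t}$ are those under a standard normal. These are continuous functions of the Gram matrix of $\bm t$, which ranges over a compact set. So there is $\eta'>0$ such that each codebook has $\Var f_{\bm t}\le V+\eta$ or $\E f_{\bm t}\le\Gamma-\eta'$. Codebooks of the second kind give sums below $n\Gamma$. Letting $\eta\downarrow0$, we obtain, uniformly in $s$,
\begin{equation}\label{eq:upper}
M^G(s)\le n\bar\Gamma+(1+o(1))\sqrt{2Vns\log(p/s)} .
\end{equation}

\emph{Step 5: the matching lower bound.}
Let $f=f_{\bm t}$ on $\R^r$ have mean $\Gamma$ and variance $V$. Expand $f-\Gamma$ in Hermite polynomials. Let $Vw_l$ be the total squared coefficient of the terms whose first nonconstant variable is the $l$th, so that $\sum_lw_l=1$. Suppose $(y_l,y_l')$ are independent pairs of standard normals with correlations $x_l\in[0,1]$. A Hermite term of multidegree $(d_l)$ has correlation $\prod_lx_l^{d_l}$, so
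\begin{equation}\label{eq:cov}
\mathrm{Cov}\{f(\bm y),f(\bm y')\}\le V\sum_lw_lx_l .
\end{equation}

Let $s\ge2K$, $s_l=\lfloor w_l(s-K)\rfloor+1$ and $q=\lfloor p/(2s)\rfloor$. From the columns outside $S_0$, form disjoint blocks of $q$ columns, with $s_l$ blocks in group $l$. A configuration $\alpha$ chooses one column from every block, so it uses at most $s$ columns. Let $y^\alpha_{il}$ be the sum of the chosen entries in row $i$ and group $l$, divided by $\sqrt{s_l}$. Put $\phi_i(\alpha)=f(\bm y_i^\alpha)-\Gamma$. We compare this field with the additive Gaussian field
\[
\psi_i(\alpha)=\sum_l\sqrt{Vw_l/s_l}\sum_{b\in\text{group }l}Z_{i,b,\alpha_b},
\]
where the $Z$'s are new independent standard normals. Both fields are centered, have variance $V$, and are independent over $i$. By \eqref{eq:cov}, with $x_l$ the fraction of blocks in group $l$ on which two configurations agree, $\psi_i$ has the larger covariances.

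Let $\langle\cdot\rangle$ be any probability measure on configurations that is independent of $\phi_i$. For $0<\beta\le1$, Taylor's formula gives
\[
\E\log\langle e^{\beta\phi_i}\rangle
=\frac{\beta^2}2\Big[V-\E\big\langle\mathrm{Cov}\{\phi_i(\alpha),\phi_i(\alpha')\}\big\rangle\Big]+O(\beta^3),
\]
where $\alpha,\alpha'$ are independent draws. Indeed, the third derivative at $x\in[0,1]$ is bounded by $8\langle|\phi_i|^3e^{x\phi_i}\rangle\langle e^{-x\phi_i}\rangle$. This has bounded mean by Cauchy--Schwarz, because $f$ is Lipschitz. The same expansion holds for $\psi_i$.

Now replace $\phi_i$ by $\psi_i$, one row at a time, in $\beta^{-1}\log\sum_\alpha\exp\{\beta\sum_i\phi_i(\alpha)\}$. Each replacement raises the mean by at most $C\beta^2$. This soft maximum is within $s\log q/\beta$ of the maximum. Taking $\beta=(s\log n/n)^{1/3}$ gives
\[
\E\max_\alpha\sum_i\phi_i(\alpha)\ge\E\max_\alpha\sum_i\psi_i(\alpha)-Cn^{1/3}(s\log n)^{2/3}.
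\]
The additive field is maximized block by block. Its expected maximum is
\[
(1+o(1))\sqrt{2nV\log q}\,\sum_l\sqrt{w_ls_l}\ \ge\ (1-o(1))\sqrt{2Vn(s-K)\log q}.
\]

The maximum of $\sum_i\phi_i$ is $C\sqrt n$-Lipschitz in $\bG$, so it is within $C\sqrt{n\log n}$ of its mean for all $s$. Also, $\bm y_i^\alpha$ is the projection of the chosen coordinates on $r$ orthonormal directions. Hence $\sum_if(\bm y_i^\alpha)\le M^G(s)+n\|\bar{\bm y}^\alpha\|^2\le M^G(s)+Cs\log n$. We conclude that
\begin{equation}\label{eq:lower}
M^G(s)\ge n\Gamma+(1-o(1))\sqrt{2Vn(s-K)\log(p/s)}-Cn^{1/3}(s\log n)^{2/3}-C\sqrt{n\log n}.
\end{equation}

\emph{Step 6: the four claims.}
For (i), take $s=\lfloor xn/\log n\rfloor$ with a fixed $x\le\epsilon_1$. By \eqref{eq:couple} and \eqref{eq:lower},
\[
O^*(\tau)\ge M^*(s)-\tau s\ge n\{\Gamma+c\sqrt x-Cx^{2/3}-Lx-o(1)\},
\]
and a small $x$ suffices. Part (ii) follows from \eqref{eq:stau}, \eqref{eq:couple}, \eqref{eq:U} and $M^*(r)\ge n\Gamma-o(n)$.

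For (iii), put $\lambda=\log(p\tau^2/n)\asymp\log n$ and write $s=xn\lambda/\tau^2$. The hypotheses give $1\ll n\lambda/\tau^2\ll n/\log n$ and $n\rho+\sqrt{n\log n}\ll n\lambda/\tau$. For $x$ in a compact subset of $(0,\infty)$, the bounds \eqref{eq:couple}, \eqref{eq:upper} and \eqref{eq:lower} give
\[
M^*(s)-\tau s=n\Gamma+\frac{n\lambda}\tau\{\sqrt{2Vx}-x+o(1)\}.
\]
For all sizes allowed by \eqref{eq:stau}, \eqref{eq:U} bounds the term in braces by $C\sqrt x-x+o(1)$. So the maximizing $x$ tends to $V/2$, and $M^*(s_\tau)=n\Gamma+(V+o(1))n\lambda/\tau$.

For (iv), the variable $\max_{\bm t}\sum_if_{\bm t}(\bG_{iJ_0})=\max_{\cC}\sum_k\|\bm u_k^\top\bG_{\cdot J_0}\|^2$ has mean at least $n\bar\Gamma$, and its square root is $1$-Lipschitz in $\bG$. Thus $M^G(r)\ge n\bar\Gamma-C\sqrt{n\log n}$. By \eqref{eq:couple} and \eqref{eq:U},
\[
M^*(s)-M^*(r)\le\sqrt s\cdot o(n\rho)<(s-r)n\rho/4\qquad\text{for }r<s\le\epsilon_1n/\log n.
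\]
With \eqref{eq:stau}, this gives $s_\tau=r$ for all $\tau\ge n\rho/4$.
\end{proof}

\subsection{Fits on the observed data}

Let $\bP=\bP_\cC$ be the orthogonal projector onto the vectors $(a_ix_i)_i$ that are orthogonal to $\bm a=(a_i)_i$ and have $x_i$ constant on cells. It has rank $r$, and $b_j(\cC)=\|\bP\bm Y_{\cdot j}\|^2$. Write $\bP_0$, $b_j^0$, $W_k^0$ and $\widetilde{\bm\mu}_k$ for the projector, scores, weights and centers of $\cC_0$. Put $Z_{ij}=\gamma_i\xi_{ij}$ and $\bm\theta_j=\bP_0(a_i\mu_{z_ij})_i$, so that $\bP\bm Y_{\cdot j}=\bP\bm\theta_j+\bP\bm Z_{\cdot j}$.

We have $W_k^0=(1+o(1))n\pi_k$ and
\begin{equation}\label{eq:mu}
\widetilde{\bm\mu}_k-\bm\mu_k=\frac1{W_k^0}\sum_{l:z_l=k}\sigma_l^{-1}\gamma_l^2\bm\xi_l .
\end{equation}
Lemma~\ref{lem:sign} lets us replace $\gamma_l^2$ by $1$, which gives $\|\widetilde{\bm\mu}_k-\bm\mu_k\|_\infty\le C\sqrt{\log n/n}$. Hence $\|\bm\theta_j\|^2$ and $b_j^0$ both equal $(1+o(1))n\rho_j$ uniformly on $S_0$, and $b_j^0\le C\log n$ off $S_0$. By Lemma~\ref{lem:sub}, for all $\cC$ and $J$,
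\begin{equation}\label{eq:PZ}
\sum_{j\in J}\|\bP\bm Z_{\cdot j}\|^2\le C(n+|J|\log n).
\end{equation}
Fix $L_0$ larger than twice the constant in \eqref{eq:PZ} and such that $b_j^0\le(L_0/4)\log n$ off $S_0$.

\begin{lemma}[Coarse bounds]\label{lem:coarse}
W.h.p.\ every fit $(\cC,S)$ at every threshold $\tau\ge1$ satisfies the following.
\begin{enumerate}
\item[(a)] If $\tau\ge L_0\log n$, then $\sum_{j\in S\setminus S_0}b_j(\cC)\le Cn$ and $O(\tau)=\sum_{j\in S\cap S_0}\|\bP\bm\theta_j\|^2+o(nA)$.
\item[(b)] If $\tau\ge2n\bar\rho$, then $O(\tau)\le Cn$ and $|S|=o(s_0)$.
\item[(c)] If $\tau\le L_0\log n$, then $O(\tau)\le(1+o(1))nA+C\,O^*(\tau)\log n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $n+s_0\log n=o(nA)$, \eqref{eq:PZ} and Cauchy--Schwarz give
\[
\sum_{j\in S_0}\big|b_j(\cC)-\|\bP\bm\theta_j\|^2\big|=o(nA).
\]
Any $r$ features contribute at most $Cn$, so we may assume that all retained scores are at least $\tau$. For (a), apply \eqref{eq:PZ} to $J=S\setminus S_0$ and absorb $C|J|\log n$ into half of the left side. For (b), $b_j(\cC)\ge2n\bar\rho$ implies $\|\bP\bm Z_{\cdot j}\|^2\ge cb_j(\cC)$. The same argument with $J=S$ gives $O(\tau)\le Cn$ and $|S|\le C/\rho=o(s_0)$.

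For (c), let $Q(t)=\Pr(\chi^2_r\ge t)\asymp(1+t)^{r/2-1}e^{-t/2}$. Let $\bP^\circ$ be the projector $\bP$ built from $\sigma_i^{-1}$ in place of $a_i$. Then $\|\bP-\bP^\circ\|_\op\le C\max_i|\gamma_i-1|$. So for $j\notin S_0$ we have $\sqrt{b_j(\cC)}\le\sqrt{v_j}+n^{-c}$, where $v_j=\|\bP^\circ\bm\Xi_{\cdot j}\|^2$. Thus $b_j(\cC)\ge\tau$ implies $v_j\ge t:=\lfloor\tau\rfloor-1$ and $b_j(\cC)\le2v_j$. For fixed $\cC$ and given the scales, $v_j\sim\chi_r^2$, and (T1) yields
\[
\E\exp\Big\{\frac1{4\Lambda(t+1)}\sum_{j\notin S_0}v_j1\{v_j\ge t\}\Big\}\le e^{CpQ(t)}.
\]
A union bound over at most $K^n$ partitions and $O(\log n)$ integers $t$ shows that the features outside $S_0$ contribute at most $C\{n+pQ(\tau)\}\log n$ to $O(\tau)$.

For the reference, fix one partition with unit-weight projector $\bP^*$. By (T4) and \eqref{eq:D}, $\|\bP^*\bm D^*_{\cdot j}\|\le n^{-c}$ for all $j\notin S_0$. Let $N_t$ count the $j\notin S_0$ with $\|\bP^*\bm\Xi^*_{\cdot j}\|^2\ge t+4$. Given the permutations, (T1) gives $\E e^{-N_t}\le e^{-cpQ(t)}$. So $N_t\ge cpQ(t)-n$ for all these $t$. Each counted feature has reference score at least $\tau+1$, hence $O^*(\tau)\ge N_t-r\tau$. Together with Theorem~\ref{thm:ref}(i), this gives $O^*(\tau)\ge c\{n+pQ(\tau)\}$.
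\end{proof}

Call a fit \emph{nearly full} if $\tau\ge L_0\log n$ and $O(\tau)\ge(1-\eta_n)nA$. Here $\eta_n\to0$ is any deterministic sequence.

\begin{lemma}[Stability]\label{lem:stab}
If $c_0$ is small enough, then w.h.p.\ all nearly full fits $(\cC,S)$ satisfy the following.
\begin{enumerate}
\item[(a)] $\mathrm{err}(\cC)=o(1)$, $|S_0\setminus S|=o(s_0)$ and $|S\setminus S_0|=o(s_0+N_0^2/n)$.
\item[(b)] If $N_0=0$ and $\tau\le n\rho/2$, then $(\cC,S)=(\cC_0,S_0)$.
\item[(c)] If $N_0=0$, then $O(\tau)=\sum_{j\in S\cap S_0}b_j^0+o(s_0\log n)$. If also $\tau\ge n\rho/2$, then for each fixed $\zeta>0$ all but $o(s_0\varepsilon_n)$ features satisfy \eqref{eq:sand}.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $S_1=S\cap S_0$ and $U=S_0\setminus S$. Label the cells so that the set $I$ of mislabeled observations has the least weight $\ell=\sum_{i\in I}a_i^2$, and put $h=|I|$.

\emph{Step 1: localization.}
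By Lemma~\ref{lem:coarse}(a),
\[
\sum_{j\in U}\|\bm\theta_j\|^2+\sum_{j\in S_1}\|(\bI-\bP)\bm\theta_j\|^2=o(nA).
\]
So $|U|=o(s_0)$, $|S|>r$, and $\|\bm\mu_k-\bm\mu_l\|_{S_1}^2\ge cA$ for $k\ne l$. The second sum is the weighted within-cell sum of squares of the points $\bm\mu_{z_i}$. Writing it through pairwise distances shows that it is at least $cA\ell'$, where $\ell'$ is the total weight outside the heaviest class of each cell. If $\ell'<\min_kW_k^0$, then every class is heaviest in some cell and $\ell'=\ell$. Otherwise $\ell'\ge cn\ge c\ell$. Thus
\begin{equation}\label{eq:drift}
\sum_{j\in S_1}\|(\bI-\bP)\bm\theta_j\|^2\ge c\ell A,
\end{equation}
and $\ell=o(n)$. Since $h\le\ell/x^2+\#\{i:a_i<x\}$ for all $x>0$, and the law of $\sigma_i$ is fixed, $h=o(n)$.

\emph{Step 2: decomposition.}
Let $\widetilde{\bm\theta}_j=\bP_0\bm Y_{\cdot j}$ and $\bm R_i=a_i(\bm X_i-\widetilde{\bm\mu}_{z_i})=\bm Z_i-a_i(\widetilde{\bm\mu}_{z_i}-\bm\mu_{z_i})$. Then $\bP\bm Y_{\cdot j}=\bP\widetilde{\bm\theta}_j+\bP\bm R_{\cdot j}$, so
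\begin{equation}\label{eq:dec}
b_j(\cC)-b_j^0=-\|(\bI-\bP)\widetilde{\bm\theta}_j\|^2+2\langle\bP\widetilde{\bm\theta}_j,\bm R_{\cdot j}\rangle+\|\bP\bm R_{\cdot j}\|^2 .
\end{equation}
The bound \eqref{eq:drift} also holds for $\widetilde{\bm\theta}_j$, because $\|\widetilde{\bm\mu}_k-\bm\mu_k\|^2_{S_0}=o(A)$. Replacing true labels by fitted labels in $\widetilde{\bm\theta}_j$ shows that $\|(\bI-\bP)\widetilde{\bm\theta}_j\|^2\le C(\ell/n)b_j^0=o(b_j^0)$.

The vectors $a_i\bm R_i$ sum to zero over each true class, so their sums over the cells of $\cC$ involve only rows in $I$. Lemma~\ref{lem:sub} and \eqref{eq:mu} give $\|\mathbf R_{IJ}\|_\op^2\le C(h+|J|)\log n$. As every cell has weight at least $cn$,
\begin{equation}\label{eq:PR}
\sum_{j\in J}\|\bP\bm R_{\cdot j}\|^2\le C(\ell/n)(h+|J|)\log n .
\end{equation}

Fix $\zeta_1\in(0,1/10]$ and let $T=\{j:\|\bP\bm R_{\cdot j}\|^2\ge\zeta_1\tau\}$. Taking $J=T$ in \eqref{eq:PR} and using $\ell=o(n)$ gives
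\begin{equation}\label{eq:T}
\zeta_1\tau|T|\le\sum_{j\in T}\|\bP\bm R_{\cdot j}\|^2\le C(\ell/n)h\log n,\qquad\text{so}\qquad |T|\le h.
\end{equation}
Each $j\in S\setminus S_0$ has $4b_j^0\le\tau\le b_j(\cC)$, hence $b_j(\cC)\le4\|\bP\bm R_{\cdot j}\|^2$. So $S\setminus S_0\subseteq T$, and the total score of these features is $o(h\log n)$. If $\tau\le n\rho/2$, each $j\in U$ has $\|\bP\bm R_{\cdot j}\|\ge(\sqrt2-1-o(1))\sqrt\tau$, so $U\subseteq T$ as well.

\emph{Step 3: the cross term.}
The $i$th entry of $\bP\widetilde{\bm\theta}_j$ is $a_i(\Theta_{kj}-\bar m_j)$ for $i\in C_k$, where $\bm\Theta_k$ is a convex combination of the $\widetilde{\bm\mu}_l$. Subtracting the same expression with $z_i$ in place of $k$ does not change its inner product with $\bm R_{\cdot j}$. Therefore
\[
\sum_{j\in S_1}\langle\bP\widetilde{\bm\theta}_j,\bm R_{\cdot j}\rangle
\le\sum_{i\in I}a_i\max_{k,l}\Big\{|\langle\widetilde{\bm\mu}_k-\widetilde{\bm\mu}_l,\bm R_i\rangle_{S_0}|+|\langle\widetilde{\bm\mu}_k-\widetilde{\bm\mu}_l,\bm R_i\rangle_U|\Big\}.
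\]
The $U$ terms total at most $C\sqrt{\ell|U|\rho}\,\|\mathbf R_{IU}\|_\op\le C\{\ell A(h+|U|^2/s_0)\log n\}^{1/2}$.

For the $S_0$ terms, first $|\bm\mu_k^\top\bm\xi_i|\le C\sqrt{A\log n}$. Next expand $\langle\widetilde{\bm\mu}_k-\bm\mu_k,\bm\xi_i\rangle_{S_0}$ by \eqref{eq:mu}. The term $l=i$ is at most $Ca_is_0/n=o(a_iA)$. The remaining sum, with $\gamma_l^2$ replaced by $1$, is Gaussian given $\bm\xi_i$ and the labels and scales, and contributes $O(\sqrt{s_0\log n/n})=o(\sqrt A)$. The replacement costs no more than this, by Lemma~\ref{lem:sign} and $|\langle\bm\xi_l,\bm\xi_i\rangle_{S_0}|\le C\sqrt{s_0\log n}$. Finally, the part $a_i(\widetilde{\bm\mu}_{z_i}-\bm\mu_{z_i})$ of $\bm R_i$ contributes $o(a_iA)$. The $S_0$ terms thus total at most $C\sqrt{\ell Ah\log n}+o(\ell A)$.

\emph{Step 4: conclusion.}
Sum \eqref{eq:dec} over $S$. The sum is nonnegative because $\cC$ is optimal for $S$. Using \eqref{eq:drift}, \eqref{eq:PR}, \eqref{eq:T}, Step 3 and $s_0\log n/n=o(A)$, we get
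\begin{equation}\label{eq:basic}
0\le\sum_{j\in S}\{b_j(\cC)-b_j^0\}\le-c_1\ell A+C_1(h+|U|^2/s_0)\log n .
\end{equation}
The definition of $N_0$ gives $h\log n\le N_0\log n+2c_0\ell A$. Take $c_0=c_1/(8C_1)$.

If $\tau\le n\rho/2$, then $|U|^2/s_0\le|T|\le h$. So \eqref{eq:basic} gives $\ell A\le CN_0\log n$ and $h\le CN_0$. By \eqref{eq:T},
\[
|S\triangle S_0|\le|T|\le CN_0^2\log n/(nA).
\]
This proves (b), and (a) for such $\tau$. If $\tau>n\rho/2$, Lemma~\ref{lem:coarse}(a) gives $|S\setminus S_0|\le C/\rho=o(s_0)$, which completes (a).

If $N_0=0$, then \eqref{eq:basic} and $|U|=o(s_0)$ show that $\ell A$, $h\log n$ and the sum in \eqref{eq:basic} are all $o(s_0\log n)$. This gives the first claim in (c). For $\tau\ge n\rho/2$, \eqref{eq:T} gives $|T|=o(s_0\varepsilon_n)$. Outside $T$ we have $|\sqrt{b_j(\cC)}-\sqrt{n\rho_j}|\le(\sqrt{\zeta_1}+o(1))\sqrt\tau$. Choosing $\zeta_1$ small yields \eqref{eq:sand}.
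\end{proof}

\subsection{Proofs of Theorems~\ref{thm:cons} and~\ref{thm:exact}}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Take a grid point $\tau_n$ with $\log n\ll\tau_n\ll n\rho$. Then
\[
O(\tau_n)\ge\Phi(\tau_n)\ge\sum_{j\in S_0}(b_j^0-\tau_n)=(1-o(1))nA,
\]
so Theorem~\ref{thm:ref}(ii) gives $\Gap(\tau_n)\ge\log(A/\Gamma)-o(1)$.

Put $\delta_0=\log(1+c_{L_0})$. For $\tau\le L_0\log n$, Lemma~\ref{lem:coarse}(c), Theorem~\ref{thm:ref}(i) and $A\gg\log n$ give
\[
\Gap(\tau)\le\log(A/\Gamma)-\delta_0+o(1).
\]
For larger $\tau$, Theorem~\ref{thm:ref}(ii), monotonicity of the reference and Lemma~\ref{lem:coarse}(a) give
\[
\Gap(\tau)\le\log\{O(\tau)/(n\Gamma)\}+o(1)\le\log(A/\Gamma)+o(1).
\]
Hence the fit at $\widehat\tau$ is nearly full, and Lemma~\ref{lem:stab}(a) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For $\delta<\delta_0$, the preceding bounds give $L_0\log n<\widetilde\tau\le\tau_n$. The fit at $\widetilde\tau$ is nearly full because $O$ is nonincreasing. Lemma~\ref{lem:stab}(b) proves (ii).

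The same lemma proves (i) if $\widehat\tau\le n\rho/2$. Otherwise take a grid point $\tau'\in[n\rho/4,n\rho/2]$. By Theorem~\ref{thm:ref}(iv), the references at $\tau'$ and $\widehat\tau$ coincide, so $O(\widehat\tau)\ge O(\tau')$. Also $|\widehat S|\le|S_{\tau'}|$. Therefore $(\widehat\cC,\widehat S)$ is a nearly full fit at $\tau'$ too, and Lemma~\ref{lem:stab}(b) applies.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:law} and Corollary~\ref{cor:two}}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Let $\Pi(\tau)=B^{-1}\sum_b\log\{O^{(b)}(\tau)/(n\Gamma)\}$. This function is nonincreasing. By Theorem~\ref{thm:ref}(iii), it equals $(\kappa+o(1))\lambda_n/\tau$ on $[n\rho/2,2n\bar\rho]$. By Lemma~\ref{lem:stab}(c), nearly full fits satisfy
\begin{equation}\label{eq:gapexp}
\Gap(\tau)=\log\frac{\sum_{j\in S_0}b_j^0}{n\Gamma}-(1+o(1))\cL(S_\tau)-\Pi(\tau)+o(\varepsilon_n).
\end{equation}

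We have $\mathcal R_n\le\kappa\varepsilon_n$, and the infimum is attained at some $x_*\in[\rho,\bar\rho]$. Fix a small $\zeta>0$ and a grid point $\tau'\in[(1-2\zeta)nx_*,(1-\zeta)nx_*]$. We first check that its fit $(\cC,S)$ is nearly full. Comparing $\Phi(\tau')\ge\sum_{j\in S_0}(b_j^0-\tau')_+$ with Lemma~\ref{lem:coarse}(a) gives
\[
\sum_{j\in S\cap S_0}\|(\bI-\bP)\bm\theta_j\|^2+\sum_{j\in S_0\setminus S}(\|\bm\theta_j\|^2-\tau')_+=o(nA).
\]
All but $o(s_0)$ informative features have $\rho_j\ge x_*$, and for these $\|\bm\theta_j\|^2-\tau'\ge\zeta n\rho/2$. Hence $|S_0\setminus S|=o(s_0)$ and $O(\tau')=(1-o(1))nA$.

By \eqref{eq:sand} at $\tau'$, we have $\cL(S)\le\cL(\{j:\rho_j\ge x_*\})+o(\varepsilon_n)$. The fit at $\widehat\tau$ is also nearly full, so \eqref{eq:gapexp} gives
\[
\cL(\widehat S)+\Pi(\widehat\tau)\le(1+C\zeta)\mathcal R_n .
\]
Since $\Pi(n\rho/2)=(2+o(1))\kappa\varepsilon_n$, this forces $\widehat\tau>n\rho/2$. Lemma~\ref{lem:coarse}(b) gives $\widehat\tau<2n\bar\rho$. Therefore $\Pi(\widehat\tau)=(\kappa+o(1))\lambda_n/\widehat\tau$, and \eqref{eq:sand} holds at $\widehat\tau$. Using \eqref{eq:sand} and $x=(1-\zeta)\widehat\tau/n$ in the definition of $\mathcal R_n$,
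\[
\cL(\widehat S)+\kappa\lambda_n/\widehat\tau\ge(1-\zeta)\mathcal R_n-o(\varepsilon_n).
\]
Letting $\zeta\downarrow0$ proves \eqref{eq:law}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Let $F\asymp\varepsilon_n$ be the share of the weaker group. Then
\[
\mathcal R_n=\min\{\kappa\varepsilon_n,\ F+\kappa\lambda_n/(n\bar\rho)\}.
\]
If $u<1$, then $\mathcal R_n\le(1-c)\kappa\varepsilon_n$, so \eqref{eq:law} gives $\widehat\tau\ge(1+c/2)n\rho$. By \eqref{eq:sand}, only $o(s_0\varepsilon_n)$ weaker features are retained.

Let $u>1$. Then $\mathcal R_n=\kappa\varepsilon_n$, and the second term in the minimum is larger by a fixed factor. By \eqref{eq:sand} and $\cL(\widehat S)=o(1)$, we have $\widehat\tau\le(1+o(1))n\bar\rho$. If $\widehat\tau\ge(1+\zeta)n\rho$ for a fixed $\zeta>0$, then $\cL(\widehat S)\ge F-o(\varepsilon_n)$, which contradicts \eqref{eq:law}. So $\widehat\tau\le(1+o(1))n\rho$, and \eqref{eq:law} gives $\cL(\widehat S)=o(F)$.
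\end{proof}

\subsection{Proof of Theorem~\ref{thm:raw}}

\begin{proof}
Let $v=n^{-1}\sum_i\sigma_i^2\ge c$, and let $\mathbf X^*$ be the column-permuted data. W.h.p.\ $n^{-1}\sum_i\|\bm X_i\|^2=(1+o(1))pv$ and, for all $j$,
\begin{equation}\label{eq:col}
\sum_iX_{ij}^2+\Big(\sum_iX_{ij}\Big)^2\le Cnv\log n .
\end{equation}

\emph{Step 1: the reference weights are nearly equal.}
Given the data, $\bm X_i^{*\top}\bm X_l^*$ is a sum of $p$ independent terms bounded by $Cnv\log n$. For $i=l$ the terms are nonnegative. For $i\ne l$, \eqref{eq:col} shows that they have mean $O(v\log n/n)$ and variance $O(v^2\log^2n)$. Bernstein's inequality and $p\ge n^{1+c}$ give $\bm X_i^{*\top}\bm X_l^*=pv\,(1\{i=l\}+o(1))$ uniformly. For $\bm m$ in the convex hull of the rows, it follows that
\[
n^{-1}\sum_i\|\bm X_i^*-\bm m\|=(pv+\|\bm m\|^2)^{1/2}+o(\sqrt{pv}).
\]
The spatial median lies in this hull. Comparison with $\bm m=\bm 0$ shows that its norm is $o(\sqrt{pv})$. So the reference weights satisfy $a_i^{*2}=(1+o(1))/v$ for all $i$.

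\emph{Step 2: very large thresholds.}
For $\tau$ large enough, all fits have $r$ features. Then $O^*(\tau)\le Cn\log n$ by \eqref{eq:col}. For the observed data, splitting on the sign of one coordinate outside $S_0$ gives $O(\tau)\ge cn$ by the law of large numbers. Hence $\Gap(\widehat\tau)\ge-\log(C\log n)$.

\emph{Step 3: thresholds $\tau\le2n\bar\rho$.}
Take a reference partition in which $\{1\}$ is a cell. By \eqref{eq:col}, the overall weighted means are $O(\sqrt{v\log n})=o(\sqrt{n\rho v})$. So every $j$ with $X_{1j}^{*2}\ge8n\bar\rho v$ has score at least $\tau+X_{1j}^{*2}/(4v)$.

By (T1), w.h.p.\ each row has at least $cp$ coordinates outside $S_0$ with $|\xi_{ij}|\ge1$. Given the data, the sum $v^{-1}\sum_jX_{1j}^{*2}1\{X_{1j}^{*2}\ge8n\bar\rho v\}$ thus has mean at least $cp\chi_n$. Its terms are independent, nonnegative and at most $Cn\log n\ll p\chi_n$. So w.h.p.\ it exceeds half its mean and has more than $r$ nonzero terms. Therefore $O^*(\tau)\ge cp\chi_n$ for all $\tau\le2n\bar\rho$.

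Now fix $\epsilon>0$ and suppose $|\widehat S\triangle S_0|\le(1-\epsilon)s_0$. Then $\epsilon s_0\le|\widehat S|\le2s_0$. Lemma~\ref{lem:coarse}(b) gives $\widehat\tau<2n\bar\rho$, and \eqref{eq:PZ} gives $O(\widehat\tau)\le CnA$. By Step 3,
\[
e^{\Gap(\widehat\tau)}\le\frac{CnA}{p\chi_n}=o(1/\log n),
\]
which contradicts Step 2.
\end{proof}

\end{document}
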